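# Tight Maximin Share Guarantees for Three or More Agents Under Submodular and XOS Leveled Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the division of $m$ indivisible goods among $n$ agents with *leveled* valuations, who rank bundles first by size. Christodoulou and Christoforidis (2024) proved that $2/3$-MMS allocations exist when the valuations are also submodular. For $n\ge3$ they left the optimal ratio between $2/3$ and $3/4$. We show that it is $3/4$ for every $n\ge3$. More generally, let $k=\lfloor m/n\rfloor\ge2$. Every submodular leveled instance with $(n,m)\ne(2,4)$ has a $(1-1/k+1/k^2)$-MMS allocation, and for $n\ge3$ we find one using $O(nm)$ comparisons between bundles. A new impossibility result shows that the optimal ratio for $m=kn$ is $1-1/k+\Theta(1/k^2)$, uniformly in $n$. We then extend the $2/3$ guarantee to fractionally subadditive (XOS) leveled valuations for all $n\ge3$. This is also tight, and it corrects an earlier claim that $1/2$ is the limit. Finally, both existence results can be combined with EFX and Pareto optimality.

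## 1 Introduction

When goods cannot be split, an agent may be unable to obtain a proportional part of their total value. The *maximin share* (MMS) of Budish (2011) is a more modest benchmark: it is what she could secure by dividing the goods into $n$ bundles and choosing last. Even this benchmark cannot always be met for all agents at once (Kurokawa et al., 2018). For each class of valuations, one therefore asks for the largest fraction of it that can be guaranteed.

We study this question for *leveled* valuations, under which a bundle with more items is always worth more. They describe settings where the number of units matters most, such as the assignment of offices, while still allowing agents to disagree about bundles of the same size. Christodoulou and Christoforidis (2024) showed that this assumption alone yields no positive ratio. Their main theorem is that, together with submodularity, it yields $2/3$. That ratio is optimal for two agents, but for three or more the known upper bound is $3/4$.

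### 1.1 Our Contributions

Throughout, $k=\lfloor m/n\rfloor\ge2$. Leveled instances with $m<2n$ are known to have exact MMS allocations.

**Submodular valuations.** Our main result, Theorem 1 in Section 3.1, is that submodular leveled instances with $(n,m)\neq(2,4)$ admit the ratio
$$\rho_k=1-\frac1k+\frac1{k^2}\ \ge\ \frac34 .$$
This closes the gap for every $n\ge3$. It also shows that the $2/3$ barrier occurs only with two agents and four goods. For $n\ge3$ the proof is a polynomial-time algorithm. It only asks agents to compare bundles of equal size, and it never computes a maximin share.

**XOS valuations.** In Section 3.2 we prove that XOS leveled instances with $(n,m)\ne(2,4)$ have $2/3$-MMS allocations, improving the known ratio of $1/2$. It follows that Corollary 2 of Christodoulou and Christoforidis (2024), which states that $1/2$ is optimal for every $n\geq 2$, is valid only for $n=2$.

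**Upper bounds.** The weaker ratio $1-1/k$ follows from simple averaging. In Section 3.3 we show that, for every $n\ge 2$ and $m=kn$, it cannot be improved by more than $5/k^2$ under submodular leveled valuations. Thus the last term of $\rho_k$ has the right order. We also show that $\rho_3=7/9$ is optimal for two agents and six goods, and that $2/3$ is optimal for XOS leveled valuations for every $n\ge3$.

**EFX.** In Section 4 we add exact EFX and Pareto optimality to both existence results, with no loss in the ratio. We make no running-time claim for this step.

### 1.2 Related Work

We review the results closest to ours; Amanatidis et al. (2023) survey the wider area.

**MMS.** For submodular valuations that need not be leveled, Barman and Krishnamurthy (2020) and Ghodsi et al. (2022) obtained constant ratios, which Ben Uziahu and Feige (2023) raised to $10/27$. The upper bound of $3/4$ by Ghodsi et al. (2022) was lowered to $2/3$ for two agents by Kulkarni et al. (2023), and for every $n$ by Christodoulou et al. (2025). For XOS valuations, Li and Sun (2026) give the ratio $5/16$, against an upper bound of $1/2$ (Ghodsi et al., 2022). Our guarantees for $n\ge3$ exceed these upper bounds, so the leveled assumption strictly helps in both classes.

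**EFX.** Envy-freeness up to any good (Caragiannis et al., 2019) can be unattainable under submodular valuations (Akrami et al., 2026). It is always attainable under leveled ones (Christodoulou and Christoforidis, 2024).

**Leveled Preferences.** These preferences appear in work on strategyproof assignment (Pápai, 2000) and on competitive equilibria (Babaioff et al., 2021). For *additive* leveled valuations, Christodoulou and Christoforidis (2024) obtain the MMS ratio $1-1/k$. Afshinmehr et al. (2024) improve it to $k/(k+1)$, which is slightly below $\rho_k$.

We borrow several ideas. Both of the last two papers average over the items of a bundle, as we do in Claim 1 and in the easy case of Theorem 2. The inequality behind our Claim 2 is the one in Claim 1 of Christodoulou and Christoforidis (2024). Reserving a valuable part of each bundle before completing it is a familiar strategy, used for instance by Lin and Zhou (2026) for bivalued submodular valuations. The cyclic instances of Section 3.3 generalize those of Ghodsi et al. (2022).

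## 2 Model and Preliminaries

**Model.** There is a set $N=\{1,\dots,n\}$ of $n\ge2$ agents and a set $M$ of $m=kn+r$ items, where $0\le r<n$. Agent $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. We write $S+g$ and $S-g$ for adding and removing an item, and $v(g\mid S)=v(S+g)-v(S)$ for the marginal value of $g\notin S$. A *$t$-set* is a set of $t$ items.

**Allocations and bundles.** An allocation $(A_1,\dots,A_n)$ is a partition of $M$ in which agent $i$ gets $A_i$. It is *balanced* if every bundle has $k$ or $k+1$ items.

**Classes of valuation functions.**

**Definition 1.** We call $v$ *leveled* if $|S|>|T|$ implies $v(S)>v(T)$.

A valuation is *submodular* if $v(g\mid S)\ge v(g\mid T)$ whenever $S\subseteq T$ and $g\notin T$. Equivalently,
$$v(S+x)+v(S+y)\ge v(S)+v(S+x+y)\qquad\text{for all $S$ and distinct }x,y\notin S. \tag{1}$$
It is *XOS* if it is a pointwise maximum of nonnegative additive functions. Every submodular valuation is XOS (Lehmann et al., 2006).

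**Fairness.**

**Definition 2.** The *maximin share* of agent $i$ is $\mu_i=\max\min_jv_i(T_j)$, where the maximum is over partitions $(T_1,\dots,T_n)$ of $M$. An allocation is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$.

For each agent we fix a partition attaining $\mu_i$ and call its parts her *MMS bundles*.

**Definition 3.** An allocation is *EFX* if $v_i(A_i)\ge v_i(A_j-g)$ for all $i,j$ and $g\in A_j$. It is *Pareto optimal* if no allocation is as good for every agent and better for some agent.

Leveled instances with $m<2n$ have $1$-MMS allocations (Christodoulou and Christoforidis, 2024, Proposition 3.1). We therefore assume $k\ge2$. Then $\mu_i>0$, and in the existence proofs we scale each valuation so that $\mu_i=1$. The following facts are standard.

**Lemma 1.** *Let $v_i$ be leveled.*

*(a) Every set of more than $k$ items has value greater than $1$.*

*(b) At least $n-r$ MMS bundles of agent $i$ have exactly $k$ items.*

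*(c) If $v_i$ is XOS and $1\le t\le|S|$, then $S$ contains a $t$-set of value at least $t\,v_i(S)/|S|$.*

*Proof.* Since $m<(k+1)n$, some MMS bundle has at most $k$ items, which gives (a). A balanced partition has a larger minimum value than any partition with a bundle of fewer than $k$ items. So all MMS bundles have at least $k$ items, and at most $r$ of them have more. This gives (b). For (c), take an additive function that is at most $v_i$ and agrees with it on $S$, and keep its $t$ largest items in $S$. ∎

## 3 Maximin share (MMS)

We first treat submodular valuations (Section 3.1), then XOS valuations (Section 3.2), and finally the upper bounds (Section 3.3). Table 1 collects the results.

| Leveled class | Earlier existence | Existence | Non-existence |
|---|---|---|---|
| Submodular, $(n,m)=(2,4)$ | $2/3$ | $2/3$ | $2/3$ |
| Submodular, $n=2$, $m\ge6$ | $2/3$ | $\mathbf{7/9}$ | $\mathbf{7/9}$ |
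| Submodular, any $n\ge3$ | $2/3$ | $\mathbf{3/4}$ | $3/4$ |
| Submodular, $m=kn\ge6$ | $2/3$ | $\mathbf{1-1/k+1/k^2}$ | $\mathbf{1-1/k+5/k^2}$ |
| XOS, any $n\ge3$ | $1/2$ | $\mathbf{2/3}$ | $\mathbf{2/3}$ |

*Table 1: New bounds are in bold. The others are stated in Christodoulou and Christoforidis (2024), whose upper bounds adapt Kulkarni et al. (2023) and Ghodsi et al. (2022). A non-existence entry means that no larger ratio can be guaranteed.*

### 3.1 Submodular Valuations

**Theorem 1.** *Let the valuations be submodular and leveled, let $k=\lfloor m/n\rfloor\ge2$, and let $(n,m)\ne(2,4)$. Then there is a balanced $\rho_k$-MMS allocation, where $\rho_k=1-1/k+1/k^2\ge3/4$. If $n\ge3$, one can be found in polynomial time using $O(nm)$ comparisons between bundles of equal size.*

The proof has three cases: $r\ge1$; $r=0$ and $n\ge3$; and $r=0$ and $n=2$. The difficulty is at $r=0$, where there are no spare items. There we give each agent $k-1$ items that she can complete satisfactorily with any further item, with at most one exception. This succeeds unless all agents reject the same item $z$. In that event we rebuild the allocation so that some agent takes $z$ at the start.

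We begin with the tools common to the cases. Put
$$\delta=\frac{k-1}{k^2},\qquad \theta(s)=1-(k+1-s)\delta=s\delta+\frac1{k^2}.$$
A set $S$ with $1\le|S|\le k+1$ is *safe* for agent $i$ if $v_i(S)\ge\theta(|S|)$, and *unsafe* otherwise. Note that
$$\theta(1)=1/k,\qquad\theta(k)=1-\delta=\rho_k,\qquad\theta(k+1)=1 .$$
Thus a safe $k$-set meets the required guarantee. By Lemma 1(a), every $(k+1)$-set is safe. By Lemma 1(b,c), each agent has at least $n-r$ safe singletons, one in each of her MMS bundles of size $k$.

For $C\subsetneq S$, agent $i$ *trims $S$ around $C$* by removing an item $g\in S\setminus C$ that maximizes $v_i(S-g)$.

**Claim 1.** *If $C\subsetneq S$ are both safe for $i$, then trimming $S$ around $C$ leaves a safe set.*

*Proof.* Let $q=|S\setminus C|$. Submodularity gives $\sum_{g\in S\setminus C}v_i(g\mid S-g)\le v_i(S)-v_i(C)$. Hence the removed item $g$ satisfies
$$v_i(S-g)\ge\frac{q-1}{q}v_i(S)+\frac1qv_i(C)\ge\frac{q-1}{q}\theta(|S|)+\frac1q\theta(|S|-q)=\theta(|S|-1).\qquad∎$$

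Let $D$ be a $(k-1)$-set and let $z\notin D$. We call $D$ *$z$-flexible* for $i$ if $D+x$ is safe for $i$ for every $x\in M\setminus(D+z)$.

**Claim 2.** *If a $(k-1)$-set $D$ is safe for $i$, then $D+x$ is unsafe for at most one item $x\notin D$.*

*Proof.* For distinct $x,y\notin D$, inequality (1) and Lemma 1(a) give
$$v_i(D+x)+v_i(D+y)\ge\theta(k-1)+1=2\theta(k).\qquad∎$$

The next claim says that an agent who cannot exchange any item for $z$ has many flexible sets.

**Claim 3.** *Let $E$ be a $k$-set, let $z\notin E$, and let $h\in E$ with $\{h\}$ safe for $i$. Suppose that $E+z-g$ is unsafe for $i$ for all $g\in E-h$. Then $E-y$ is $z$-flexible for $i$ for all $y\in E-h$.*

*Proof.* We have $v_i(E+z)>1$, so $v_i(g\mid E+z-g)>\delta$ for all $g\in E-h$. Build $E-y$ from $\{h\}$ one item at a time. By submodularity,
$$v_i(E-y)\ge\theta(1)+(k-2)\delta=\theta(k-1).$$
So $E-y$ is safe. Its extension by $z$ is unsafe, and Claim 2 shows that all its other extensions are safe. ∎

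**Claim 4.** *Let $m=kn$, and let $h_1,\dots,h_n$ be distinct items with $\{h_i\}$ safe for $i$. Using $O(nm)$ comparisons, we can find one of the following:*

*(a) a balanced $\rho_k$-MMS allocation;*

*(b) an item $z$ and disjoint $(k-1)$-sets $D_1,\dots,D_n\subseteq M-z$ such that each $D_i$ contains $h_i$ and is $z$-flexible for $i$.*

*Proof.* Give $h_i$ to agent $i$, and call the unassigned items *free*. In turn, each agent takes $k$ free items and trims twice around $\{h_i\}$, freeing the two removed items. At her turn there are at least
$$kn-n-(n-1)(k-2)=n+k-2\ge k$$
free items, so this is possible. By Claim 1 she ends with a safe $(k-1)$-set $D_i$. A set $X$ of $n$ items remains free.

Let $z_i$ minimize $v_i(D_i+x)$ over all $x\in M\setminus D_i$. By Claim 2, $D_i$ is $z_i$-flexible. If all the $z_i$ equal the same item of $X$, we have (b).

Otherwise, join each agent $i$ to the items of $X\setminus\{z_i\}$. Every agent has at least $n-1$ neighbors, and all agents together have $n$. Hall's theorem gives a perfect matching. Adding the matched items to the sets $D_i$ gives (a). ∎

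*Proof of Theorem 1.*

**Case 1: $r\ge1$.** Agents $1,\dots,n-r$ in turn take their most valuable free item. Each has at least $n-r$ safe singletons, so each obtains one. In a second round, each of these agents takes $k$ free items and trims once around her singleton, freeing the removed item. At her turn at least $(k-1)+(k+1)r\ge k$ items are free. By Claim 1 she ends with a safe $k$-set. The other $r$ agents receive $k+1$ of the remaining items each, which suffices by Lemma 1(a). This takes $O(nm)$ comparisons.

**Case 2: $r=0$ and $n\ge3$.** The agents in turn take their most valuable free item $h_i$. As in Case 1, $\{h_i\}$ is safe for $i$. Apply Claim 4. We may assume that it returns $z$ and $D_1,\dots,D_n$ as in (b). Let $p\ne z$ maximize $v_1(\{p,z\})$.

**Claim 5.** *Either $\{p,z\}$ is safe for agent 1, or all $k$-sets are safe for her.*

*Proof.* Suppose some $k$-set is unsafe. Since $v_1$ is leveled, all $(k-1)$-sets have value below $1-\delta$. Let $T$ be her MMS bundle containing $z$. Then $|T|=k$, and $v_1(g\mid T-g)>\delta$ for every $g\in T$. Choose $h\in T$ with $\{h\}$ safe, and a pair $P\subseteq T$ containing both $h$ and $z$ (possibly $h=z$). By the choice of $p$ and submodularity,
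$$v_1(\{p,z\})\ge v_1(P)>\theta(1)+\delta=\theta(2).\qquad∎$$

We now select an agent $\ell\ne1$, and a *seed* $C_i$ for each agent $i\neq\ell$. Let $H=\{h_2,\dots,h_n\}$. Every seed not specified below is $C_i=\{h_i\}$.

- If $p\notin H$, put $\ell=2$ and $C_1=\{p,z\}$.
- If $p=h_j\in H$, choose $\ell\notin\{1,j\}$, which is possible because $n\ge3$. Let $h'$ be the most valuable item of $M\setminus H$ for agent $j$. Then $\{h'\}$ is safe for $j$, since she has at least $n$ safe singletons. Put $C_j=\{h'\}$. Put $C_1=\{p,z\}$ if $h'\ne z$, and $C_1=\{h_1\}$ if $h'=z$.

The seeds are disjoint, have size at most $2\le k$, and avoid $h_\ell$. One of them contains $z$. Each seed is safe for its owner, unless all $k$-sets are safe for her.

Let $X=M\setminus\bigcup_iD_i$. Fix $x\in X-z$ and put $E=D_\ell+x$. The set $E$ contains neither $z$ nor any $h_i$ with $i\ne\ell$. So it contains at most one seed item: $p$ in the first situation above, or $h'$ in the second. We can therefore choose $y\in E-h_\ell$ such that $E-y$ avoids all seeds. Consider the following $k$ allocations.

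- *Allocation $A^g$, for $g\in E-h_\ell$.* Agent $\ell$ gets $E+z-g$. Every other agent $i$ gets $D_i$ and one of the $n-1$ items of $(X\setminus\{x,z\})+g$. Her bundle is safe because $D_i$ is $z$-flexible.
- *Allocation $B$.* Give $E-y$ to agent $\ell$ and the seeds to their owners. This leaves $1+\sum_{i\ne\ell}(k-|C_i|)$ free items. So each $i\neq\ell$ in turn can extend $C_i$ to $k+1$ items and trim once around $C_i$, freeing the removed item. Her bundle is safe, either by Claim 1 or because all $k$-sets are safe for her. Agent $\ell$ also gets the last free item $w$. Since $z$ belongs to a seed, $w\ne z$.

In all of these allocations, every agent other than $\ell$ has a safe $k$-set. If agent $\ell$ has an unsafe bundle in every $A^g$, then Claim 3 shows that $E-y$ is $z$-flexible for her. In that event her bundle $E-y+w$ in $B$ is safe. We return whichever of the $k$ allocations agent $\ell$ likes best.

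Each agent makes $O(m)$ comparisons, all between sets of equal size, and the procedure never tests whether a set is safe. This proves the algorithmic statement.

#### 3.1.1 Two Submodular Agents

It remains to treat two agents. No third agent is available to play the role of $\ell$, so we argue by contradiction.

**Case 3: $r=0$ and $n=2$.** Here $k\ge3$. Suppose that no balanced $\rho_k$-MMS allocation exists.

**Claim 6.** *Let $h_1\ne h_2$, with $\{h_i\}$ safe for $i$. There is an item $z\notin\{h_1,h_2\}$ such that the following hold whenever $\{i,j\}=\{1,2\}$.*

*(a) Every set $C$ with $|C|\le k$, $z\in C$ and $h_j\notin C$ is unsafe for $i$.*

*(b) The items $z$ and $h_j$ lie in the same MMS bundle of $i$, and $v_i(\{h_j\})>2\delta$.*

*Proof.* Take $z$ from Claim 4(b). A *split* is a partition $(D_1,\{x\},D_2)$ of $M-z$ with $h_i\in D_i$ and $|D_i|=k-1$ for both $i$. Call it *flexible* if each $D_i$ is $z$-flexible for $i$. Claim 4 supplies one flexible split. We show that all splits are flexible.

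Take a flexible split and put $E=D_j+x$. For each $g\in E-h_j$, the set $D_i+g$ is safe for $i$. Its complement $E+z-g$ must therefore be unsafe for $j$. By Claim 3, exchanging the middle item $x$ with any item of $D_j-h_j$ gives another flexible split. This holds for both choices of $j$. Such exchanges can bring any item of $M\setminus\{h_1,h_2,z\}$ to the middle. Three of them swap any item of $D_1-h_1$ with any item of $D_2-h_2$ and restore the middle item. Hence they reach every split.

For (a), suppose that such a set $C$ is safe. At least $k-2$ items lie outside $C\cup\{h_1,h_2\}$, so some split has $D_j\cap C=\emptyset$. Let agent $i$ trim the $(k+1)$-set $M\setminus D_j$ around $C$, removing an item $w$. She keeps a safe $k$-set. Since $z\in C$, we have $w\ne z$, so $D_j+w$ is safe for $j$. This is a balanced $\rho_k$-MMS allocation, a contradiction.

For (b), let $T$ be the MMS bundle of $i$ containing $z$. It is safe, so $h_j\in T$ by (a). Applying (a) again gives $v_i(T-h_j)<\theta(k-1)=1-2\delta$. Hence $v_i(\{h_j\})\ge v_i(h_j\mid T-h_j)>2\delta$. ∎

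Choose $c$ with $\{c\}$ safe for agent 2. Let $T,T'$ be the MMS bundles of agent 1, with $c\in T$, and choose $a\in T'$ with $\{a\}$ safe for agent 1. Claim 6 with $(h_1,h_2)=(a,c)$ gives an item $z\in T-c$. It also gives $v_1(\{c\})>2\delta$ and $v_2(\{a\})>2\delta$.

Since $2\delta\ge1/k$, the claim applies with $(h_1,h_2)=(c,a)$ as well. This gives an item $z'\in T'-a$, and $v_1(\{a\})>2\delta$. The items $a,c,z,z'$ are distinct.

Write $v=v_1$. By part (a) of the two applications, and because $k\ge3$, the sets $\{a,z\}$, $\{c,z'\}$ and $\{a,z,z'\}$ are unsafe for agent 1. Using also that $v$ is leveled, we get
$$v(z\mid\{a\})<\frac1{k^2},\qquad v(z'\mid\{c\})<\frac1{k^2},\qquad v(\{a,c\})<v(\{a,z,z'\})<3\delta+\frac1{k^2}.$$
Submodularity now yields
$$v(\{a,c,z,z'\})\le v(\{a,c\})+v(z\mid\{a\})+v(z'\mid\{c\})<3\delta+\frac3{k^2}=\frac3k .$$
By Lemma 1(c), $T$ contains a $3$-set of value at least $3/k$. So a $3$-set is worth more than a $4$-set, although $v$ is leveled. This contradiction completes the proof of Theorem 1. ∎

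### 3.2 XOS Leveled Valuations

For XOS valuations the only difficult case is $m=2n$, which we translate into a matching problem. Let $G_1,\dots,G_n$ be graphs on the same $2n$ vertices. A *rainbow perfect matching* is a choice of one edge from each graph such that the chosen edges are disjoint. An *odd separation* is a partition of the vertices into two sets of odd size such that no $G_i$ has an edge between them.

**Lemma 2.** *Let $n\ge3$, and suppose that every three vertices span an edge in every $G_i$. Then there is a rainbow perfect matching or an odd separation.*

*Proof.* The hypothesis says that, in each graph, the non-neighbors of any vertex form a clique. In particular, both sides of an odd separation are cliques in every graph. Assume that there is no rainbow perfect matching. We use induction on $n$.

**Case 1: $n=3$.** Every graph on six vertices has a triangle or an independent triple. So $G_3$ has a triangle $P=\{a,b,c\}$. Let $Q=\{x,y,w\}$ be the other vertices, and define
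$$O_i=\{q\in Q: Q-q\text{ is an edge of }G_i\}.$$
Each $O_i$ is nonempty. We claim that

$(\ast)$ if $i\ne j$ and $q\in O_i$, then $q$ has no $G_j$-neighbor in $P$.

This holds whenever $P$ is a triangle in the third graph. Indeed, a neighbor $t$ would then give the rainbow perfect matching $Q-q$, $\{q,t\}$, $P-t$. So $(\ast)$ holds for $\{i,j\}=\{1,2\}$. In each of $G_1$ and $G_2$, the set $P$ thus consists of non-neighbors of one vertex, and is therefore a triangle. This proves $(\ast)$ for all $i\neq j$.

If $(P,Q)$ is an odd separation, we are done. Otherwise, relabel so that $xa\in G_1$. By $(\ast)$, $x\notin O_2\cup O_3$, so $yw$ belongs to neither $G_2$ nor $G_3$. By the symmetry between $y$ and $w$, assume $w\in O_2$.

By $(\ast)$ we have $wb\notin G_3$, so the triple $\{y,w,b\}$ forces $yb\in G_3$. Since $xa\in G_1$ and $yb\in G_3$, we must have $wc\notin G_2$. The triple $\{y,w,c\}$ then forces $yc\in G_2$. Now $(\ast)$ gives $y\notin O_2\cup O_3$, so $O_2=O_3=\{w\}$.

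Thus, in both $G_2$ and $G_3$, the vertex $w$ has no neighbor in $Q$, and by $(\ast)$ none in $P$. The other five vertices form a clique in both graphs. Any edge of $G_1$ at $w$ would therefore extend to a rainbow perfect matching. So $w$ is isolated in all three graphs, and $\{w\}$ is one side of an odd separation.

**Case 2: $n\ge4$.** Fix an edge $e$ of $G_n$, and delete $G_n$ and the ends of $e$. The remaining graphs have no rainbow perfect matching, so by induction they have an odd separation $(P,Q)$. We may assume $|P|\ge3$.

Take any $i<n$ and any pair $f\subseteq P$. Then $f$ is an edge of $G_i$. Deleting $G_i$ and the ends of $f$ from the original family gives another odd separation, again by induction. In any $G_j$ with $j\notin\{i,n\}$, the sets $P\setminus f$ and $Q$ are nonempty cliques with no edge between them. They therefore lie on opposite sides of the new separation. Both have odd size, so the two ends of $e$ lie on the same side.

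That side contains $Q$ exactly when $G_n$ has an edge between $e$ and $Q$. This condition does not depend on $i$ or $f$. Add the ends of $e$ to $Q$ if it holds, and to $P$ otherwise. We obtain a partition of all vertices into two odd sets.

Consider a pair crossing this partition and any graph $G_j$. The pair has at most one vertex in the original set $P$. So we can choose $f\subseteq P$ disjoint from it, and $i<n$ with $i\ne j$. The pair crosses the separation obtained for $(i,f)$, so it is not an edge of $G_j$. Hence the partition is an odd separation. ∎

**Theorem 2.** *Let the valuations be XOS and leveled, let $k\ge2$, and let $(n,m)\ne(2,4)$. Then there is a balanced $\max\{2/3,\,1-1/k\}$-MMS allocation.*

*Proof.* By Lemma 1(b,c), each agent values some $(k-1)$-set at $1-1/k$ or more, and hence also every larger set. For $k\ge3$, any balanced allocation therefore works.

Let $k=2$, and let $G_i$ consist of the pairs worth at least $2/3$ to agent $i$. By Lemma 1(a,c), every triple spans an edge of $G_i$. If $r\ge1$, let $n-r$ agents in turn take an edge of their graph from the remaining items, of which there are always at least three. Each other agent gets three items.

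If $r=0$, then $n\ge3$. The MMS bundles of agent 1 form a perfect matching of $G_1$, so there is no odd separation. Lemma 2 gives a rainbow perfect matching, which is the required allocation. ∎

**Remark.** Christodoulou and Christoforidis (2024, Corollary 2) verify an upper bound of $1/2$ for two XOS leveled agents, and extend it to all $n$ by copying one agent. For $n\ge3$, however, some triple meets three different MMS bundles of an agent. In the extended construction its pairs would be worth about half of her share, while the triple must be worth more than her share. By Lemma 1(c), such a valuation is not XOS. Their bound for subadditive valuations is unaffected.

### 3.3 Upper Bounds

Call $v$ *weakly leveled* if $|S|>|T|$ implies $v(S)\ge v(T)$. Adding $\eta|S|$ with $\eta>0$ makes such a valuation leveled and preserves submodularity and the XOS property. It changes all values and shares by at most $\eta m$. It therefore suffices to construct weakly leveled instances.

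For $k=2$, part (a) below is the known bound of $3/4$, which we include for completeness.

**Theorem 3.** *For all $n\ge2$, $k\ge2$ and $\varepsilon>0$, there are instances with $n$ agents and $kn$ items of the following kinds:*

*(a) submodular leveled, with no $(1-\frac1{2k}+\varepsilon)$-MMS allocation;*

*(b) submodular leveled, with no $(1-\frac1k+\frac5{k^2}+\varepsilon)$-MMS allocation;*

*(c) XOS leveled, with no $(\frac k{k+1}+\varepsilon)$-MMS allocation.*

*Proof.* Place the items on a cycle and cut it into $n$ intervals of length $k$. These are the intervals of agents $1,\dots,n-1$. The intervals of agent $n$ are obtained by shifting them by $\lfloor k/2\rfloor$.

In every allocation, some agent receives at most $(3k+1)/4$ items from each of her intervals. To see this, suppose that every agent receives more than this from one of them. Since $(3k+1)/4>k/2$, agents $1,\dots,n-1$ use distinct intervals. The interval used by agent $n$ overlaps two unshifted intervals in at least $(k-1)/2$ items each, and at least one of the two is used. So two agents each take more than $(3k+1)/4$ items from a set of at most $(3k+1)/2$ items, which is impossible.

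Call such an agent *deprived*. Since $(3k+1)/4<k$, her bundle is not one of her intervals.

We now define the valuation of an agent with intervals $T_1,\dots,T_n$. Write $s=|S|$ and $t_j=|S\cap T_j|$. In each construction the intervals have value $1$, so every share is at least $1$. Sets of fewer than $k$ items have value at most $1-1/k$, which is below all three bounds. We may therefore assume that every agent gets $k$ items, and bound the value of a deprived agent.

(a) Let $v(S)=s/k$ if $s<k$. Let $v(S)=1$ if $s>k$ or $S$ is one of the $T_j$. Let $v(S)=1-\frac1{2k}$ otherwise. The marginal values are:

- $\frac1k$ on sets of size at most $k-2$;
- $\frac1k$ or $\frac1{2k}$ on $(k-1)$-sets;
- $\frac1{2k}$ or $0$ on $k$-sets;
- $0$ on larger sets.

So $v$ is submodular, and it is weakly leveled. A deprived agent gets $1-\frac1{2k}$.

(b) Let $\psi(t)=t/(k+1-t)$, which is increasing and convex on $[0,k]$. Put $v(S)=1$ for $s>k+1$. For $s\le k+1$, put
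$$v(S)=\frac s{k+1}+\frac{k+1-s}{k(k+1)}\sum_j\psi(t_j)=\frac sk-\frac1{k(k+1)}\sum_j(s-t_j)\psi(t_j).\tag2$$
The two expressions agree because $(k+1-s)\psi(t_j)=t_j-(s-t_j)\psi(t_j)$. They show that $v(T_j)=1$, that all $(k+1)$-sets have value $1$, and that
$$\frac s{k+1}\le v(S)\le\frac sk\le\frac{s+1}{k+1}\qquad\text{for }s\le k.\tag3$$
Hence $v$ is weakly leveled.

Adding an item outside $T_j$ increases $(s-t_j)\psi(t_j)$ by $\psi(t_j)$. Adding an item of $T_j$ increases it by $(s-t_j)(\psi(t_j+1)-\psi(t_j))$. Both increments are nondecreasing as $S$ grows. The second expression in (2) therefore gives (1) for $|S|\le k-1$. For $|S|\ge k$, inequality (1) reduces to $v(S)\le1$. So $v$ is submodular.

For a deprived agent we have $k+1-t_j\ge(k+3)/4$ for all $j$. Thus $\sum_j\psi(t_j)\le4k/(k+3)<4$, and her value is less than
$$\frac k{k+1}+\frac4{k(k+1)}=1-\frac1k+\frac5{k(k+1)}<1-\frac1k+\frac5{k^2}.$$

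(c) Let
$$v(S)=\max\Big\{\frac{\min\{s,k+1\}}{k+1},\ \max_j\frac{t_j}k\Big\}.$$
This is a maximum of XOS functions, so it is XOS. It satisfies (3) and equals $1$ for $s>k$, so it is weakly leveled. A deprived agent gets $k/(k+1)$. ∎

With $k=2$, parts (a) and (c) show that the ratios $3/4$ and $2/3$ are optimal for every $n\ge3$. The ratio in Theorem 1 cannot be raised for $k=3$ either.

**Proposition 3.1.** *For every $\varepsilon>0$, some instance with two submodular leveled agents and six items has no $(7/9+\varepsilon)$-MMS allocation.*

*Proof.* Let $M=\{a,c,z,z',p,q\}$, and write sets as strings. Define $v_1$ as follows.

| Size | Values |
|---|---|
| 1 | $4$ for $a,c$; $3$ for $p,q$; $2$ for $z,z'$ |
| 2 | $7$ for $ac,ap,aq,cp,cq$; $6$ for $az',cz$; $4$ for $zz'$; otherwise $5$ |
| 3 | $7$ for $azz',azp,azq,czz',cz'p,cz'q$ and for triples avoiding both $a$ and $c$; $8$ for $acz,acz'$; otherwise $9$ |
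| $\ge4$ | $9$ |

This function is weakly leveled. It is invariant under $p\leftrightarrow q$, and under the simultaneous swap $a\leftrightarrow c$, $z\leftrightarrow z'$. To verify submodularity, it thus suffices to list the marginals of $a$, $p$ and $z$. All three are at most $2$ on triples and are $0$ on larger sets. In addition:

- The marginal of $a$ is $4$ on proper subsets of $z'pq$. It is $3$ on $c,z,cz',zz'$, and $2$ on the other pairs.
- The marginal of $p$ is $3$ on $\emptyset,a,c,z,z',az',cz,zz'$. It is $2$ on $q$ and on the other pairs.
- The marginal of $z$ is $2$ on sets of size at most two that avoid $a$. On a set containing $a$, it is $1$ if the set lies within $acz'$, and $0$ otherwise.

Each marginal is nonincreasing under inclusion, so $v_1$ is submodular. The partition $(az'p,\,czq)$ shows that $\mu_1=9$. Obtain $v_2$ from $v_1$ by interchanging $z$ and $z'$, so that $\mu_2=9$ too.

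A bundle with at most two items is worth at most $7$, as is a triple avoiding $a$ and $c$. In every remaining allocation, each agent has three items, including exactly one of $a,c$. If agent 1 has $a$, the owner of $z$ gets value $7$. If agent 1 has $c$, the owner of $z'$ gets value $7$. ∎

## 4 Envy-freeness up to Any Good

The allocations of Theorems 1 and 2 are balanced, which lets us add EFX and Pareto optimality. As in the protocol of Christodoulou and Christoforidis (2024), the idea is to give priority to agents with smaller bundles.

**Theorem 4.** *Under the hypotheses of Theorem 1, or of Theorem 2, the stated MMS ratio is attained by an allocation that is also EFX and Pareto optimal.*

*Proof.* Let $\alpha\le1$ be the ratio. Among balanced $\alpha$-MMS allocations, choose $A$ to maximize the total value of the agents with $k$ items. Subject to this, maximize the total value of all agents.

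Suppose $v_i(A_j-g)>v_i(A_i)$ for some $g\in A_j$. Since $v_i$ is leveled, $|A_i|=k$ and $|A_j|=k+1$. Give $A_j-g$ to $i$ and $A_i+g$ to $j$. Agent $j$ still has $k+1$ items, so the allocation remains balanced and $\alpha$-MMS by Lemma 1(a). The first objective increases, a contradiction. Hence $A$ is EFX.

A Pareto improvement cannot reduce the size of any bundle, so it preserves all sizes. It is therefore balanced and $\alpha$-MMS. It does not decrease the first objective and it increases the second, which is again a contradiction. ∎

## 5 Conclusion and Discussion

For every $n\ge3$, the optimal MMS ratio is $3/4$ under submodular leveled valuations and $2/3$ under XOS leveled valuations. In the submodular case with $m=kn\ge6$, the optimal ratio is $1-1/k+c/k^2$ for some $c\in[1,5]$ depending on $n$ and $k$. We have determined $c$ only for $k=2$ and for $(n,k)=(2,3)$, where it equals $1$. For XOS leveled valuations with $n\ge3$, a hypergraph version of Lemma 2 could raise the guarantee to $k/(k+1)$, matching Theorem 3(c) for all $k$. We also leave open whether our ratios can be achieved by truthful mechanisms.
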